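# Mean-Square Stabilizability of a Networked Control System with Random Delays and No Time Stamps: A Water-Filling Data-Rate Theorem for Noisy Packets

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the mean-square stabilization of a linear plant with bounded disturbances. The packets carry symbols from a finite alphabet, undergo i.i.d. bounded random delays, may be dropped, and have no time stamps. Su, Li and Lu showed that, under linear control with real-valued packets, random delays act like colored additive noise shaped by the *frequency response of variation* $W$. We prove a form of this equivalence for arbitrary causal encoders and controllers.

Let each payload pass through a transition matrix with positive entries and rank $d+1\ge2$. Let $\mathcal C(\gamma)$ be the capacity of the Gaussian channel with power $\gamma$ and noise spectrum $1+|W|^2$. A plant with topological entropy $h$ is stabilizable if $h<(1-\delta)d\,\mathcal C(\gamma_1)$, and only if $h\le(1+\delta)d\,\mathcal C(\gamma_2)$. The two powers depend only on $\delta$ and the transition matrix. In particular, they are the same for every delay distribution, delay bound and dropout probability. Sufficiency needs no channel feedback, and necessity allows perfect output feedback.

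For long multi-hop routes the bounds meet, and the threshold is asymptotic to $d(\log\sigma)^{3/2}/(3\pi\sigma)$, where $\sigma^2$ is the delay variance. An example shows that the necessary condition fails for noiseless payloads.

## 1 Introduction

A feedback loop closed over a packet network is exposed to random transmission times, dropout and payload errors. Once transmission times vary by more than a sampling interval, packets also overtake one another. A basic question is how the delay distribution limits the instability that such a loop can tolerate.

For linear time-invariant (LTI) control, Su, Li and Lu [1] answered this question by extending the fading-channel theory of [3]. They described the channel by its frequency response of variation $W$. The loop is mean-square stable exactly when the nominal loop is stable and its complementary sensitivity $T$ satisfies $\|WT\|_2<1$. They observed that the same criterion governs a channel with colored additive noise and a signal-to-noise ratio constraint. Multivariable and non-minimum phase extensions appear in [2]. This equivalence compares two linear criteria, and leaves open whether $W$ limits anything but linear schemes.

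Limits valid for all causal schemes are the subject of data-rate theorems [4, 5, 6], which assume that symbols keep their order. With free time stamps, a buffer restores the order and bounded delays have no effect on stabilizability. When packets have a fixed finite length, however, any stamp must be paid for out of the payload.

Several neighboring problems have been studied. Stabilization through a timing channel with one packet in flight is treated in [7]. Capacity bounds for indistinguishable particles, mainly with exponential delays, are given in [8], and worst-case reordering is considered in [9]. The closest result concerns a block that is permuted uniformly at random and passed through a positive matrix of rank $d+1$. A block of length $N$ then carries $(d/2+o(1))\log N$ nats [10, 11]. None of these results gives the limit as a function of a general delay distribution.

In this work we show that $W$ determines this limit when payloads are noisy. Up to a bounded change of power and a factor arbitrarily close to one, the random delay channel is equivalent to $d$ parallel Gaussian channels with noise spectrum $1+|W|^2$. The equivalence is uniform over all delay distributions with finite support. The main step is a comparison, valid under feedback, with a Poisson channel of the type studied in [12].

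Several tools are borrowed. Gaussian integrals were used to bound second moments of permutation mixtures in [13]. Bounding information by a mixture follows [14], and the projection estimate in Lemma 4 is a case of an inequality in [15]. The controller combines tree codes [16] with modulo quantization, as in [6, 17].

Section 2 formulates the problem. Section 3 proves the necessary condition. Section 4 proves the sufficient condition and states the main theorem. Section 5 gives examples, and Section 6 concludes.

Logarithms are natural, $\log^+=\max(\log,0)$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$. The norm $\|\cdot\|$ is Euclidean. Relative entropy is denoted by $D$, and
$$D_2(P\|Q)=\log\sum_y P(y)^2/Q(y).$$
Both divergences are additive over products and do not increase under mappings. We also use the Donsker–Varadhan inequality
$$\mathbf E_Pf\le D(P\|Q)+\log\mathbf E_Qe^f.\tag{1}$$

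## 2 Problem Formulation

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k).$$
Its topological entropy is $h(A)=\sum_i\log^+|\lambda_i(A)|$.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. The variables $x(0),w(k),v(k)$ are bounded by a known constant. The state $x(0)$ has a bounded density and is independent of $(w,v)$.

At each time $n$ an encoder sends one packet containing a symbol $s_n$ from a finite alphabet. The link is already running at time zero, with a fixed symbol sent at all negative times.

Packet $n$ has delay $\tau_n\in\{0,\dots,\bar\tau\}\cup\{\infty\}$, where $\infty$ means dropout. Its delivered payload $a_n$ lies in an alphabet of $q$ letters. It is drawn from the row $V_{s_n}\in\mathbb R^q$ of a stochastic matrix $V$ of rank $d+1\ge2$. The receiver sees the payloads arriving at time $k$, but not their sending times. The channel output is therefore the vector of counts
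$$Y_k(a)=\#\{n:\ n+\tau_n=k,\ a_n=a\}.$$

**Assumption 2.** The delays are i.i.d., with $p_i=\Pr\{\tau_n=i\}$ and $\bar p=\sum_{i=0}^{\bar\tau}p_i\in(0,1]$. The delays, the payload noises of the individual packets, and $(x(0),w,v)$ are mutually independent.

**Assumption 3.** The smallest entry $\varepsilon$ of $V$ is positive.

Assumption 3 is the positivity condition of [10, 11]. It is needed only for necessity.

**Definition 1.** An encoder chooses $s_n$ as a measurable function of $y(0),\dots,y(n)$ and $Y_0,\dots,Y_{n-1}$. It is *without feedback* if it ignores the $Y_k$. A controller chooses $u(k)$ as a measurable function of $Y_0,\dots,Y_k$. Both may use a common independent random seed $\omega$. The plant is *mean-square stabilizable* if some encoder and controller give $\sup_k\mathbf E\|x(k)\|^2<\infty$.

Any scheme that writes sequence numbers into the payload is covered by this definition.

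Without time stamps, all delivered packets have the same weight in the model of [1]. Its mean channel is then $H(z)=\sum_ip_iz^{-i}$, and its channel uncertainty has spectral density $\bar p-|H|^2$. On the unit circle,
$$|W|^2=\frac{\bar p-|H|^2}{|H|^2},\qquad g:=\frac1{1+|W|^2}=\frac{|H|^2}{\bar p}\in[0,\bar p].\tag{2}$$
The Gaussian channel with power $\gamma$ and noise spectrum $1+|W|^2$ has capacity
$$\mathcal C(\gamma)=\sup\Big\{\tfrac12\langle\log(1+Sg)\rangle:\ S\ge0,\ \langle S\rangle\le\gamma\Big\}.\tag{3}$$
The unit floor in the noise spectrum accounts for the payload noise.

## 3 A Necessary Condition for Mean-Square Stabilizability

It is convenient to work with a dual form of (3),
$$\Gamma(\gamma)=\inf_{\nu>0}\tfrac12\big[\langle\log^+(\nu g)\rangle+\gamma/\nu\big].\tag{4}$$

**Lemma 1.** Let $\gamma>0$.

1. There is a symmetric finite union of intervals $E$, with $\beta=\langle\mathbf 1_E\rangle>0$, such that $g\ge\beta/\gamma$ on $E$ and
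$$2\Gamma(\gamma)=\langle\mathbf 1_E\log(e\gamma g/\beta)\rangle.$$
2. $\frac12\langle g\rangle\log(1+\gamma)\le\mathcal C(\gamma)\le\Gamma(\gamma)\le\mathcal C(e\gamma)$.

*Proof.* If $g$ is constant, take a symmetric interval with $\beta=\min(1,\gamma g)$. Otherwise $g$ is a nonconstant trigonometric polynomial, so $t\mapsto\langle\mathbf 1_{g\ge t}\rangle$ is continuous. Choose $t>0$ at which this function equals $\gamma t$, and put $E=\{g\ge t\}$.

In both cases $g\ge\beta/\gamma$ on $E$ and $g\le\beta/\gamma$ off $E$. The bracket in (4) is at least
$$\langle\mathbf 1_E\log g\rangle+\beta\log\nu+\gamma/\nu.$$
This expression is smallest at $\nu=\gamma/\beta$, where it equals the bracket. Part 1 follows.

For the first inequality of part 2, take $S\equiv\gamma$ and use concavity with $g\le1$. The second follows from $1+Sg\le\max(1,\nu g)(1+S/\nu)$. For the third, take $S=e\gamma\mathbf 1_E/\beta$. ∎

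Fix an encoder, a controller and a horizon $N$. Write
$$N'=N+\bar\tau,\qquad Y=(Y_0,\dots,Y_{N-1}),\qquad\Theta=(x(0),w,v,\omega).$$
Only the packets $-\bar\tau\le n<N$ matter. Extend the encoder and controller arbitrarily to all sequences of count vectors. The vector
$$\ell_k=\sum_ip_iV_{s_{k-i}}$$
is then a function of $(\Theta,Y_0,\dots,Y_{k-1})$.

Let $\mathsf L_k$ be the law of independent Poisson variables with means $\ell_k(a)$, and put $\mathsf L(Y|\Theta)=\prod_k\mathsf L_k(Y_k)$. This is the output law of the same loop closed over a Poisson channel. Let $\mathsf P(Y|\Theta)$ be the true output law.

**Lemma 2.** Suppose that Assumptions 2 and 3 hold and that $\langle g\rangle\le1/4$. There is a constant $K_1$, depending only on $V$, such that
$$\Delta_N:=\mathbf E\log\frac{\mathsf P(Y|\Theta)}{\mathsf L(Y|\Theta)}\le K_1N'\langle g\rangle.$$

*Proof.* Since $V$ has rank at least two, $q\varepsilon<1$. Write $V_s=\varepsilon\mathbf 1+(1-q\varepsilon)V'_s$ with $V'$ stochastic.

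We generate the channel as follows. Each packet is independently a *decoy* with probability $q\varepsilon$, and a decoy delivers a uniform payload. Any other packet delivers a payload drawn from $V'_{s_n}$, using an independent seed $U_n$. Put $\tau_n'=\infty$ for decoys and $\tau_n'=\tau_n$ otherwise. Let $Z_k(a)$ count the decoys that arrive at time $k$ with payload $a$.

All signals in the loop are functions of $(\Theta,\tau',U,Z)$. Let $\mathbb P$ be the law of these variables. Let $\tilde{\mathbb P}$ be the law obtained by replacing $Z$ with an independent array of i.i.d. Poisson variables of mean $\mu_0=\varepsilon\bar p$.

**Step 1: the cost of replacing the decoys.** The conditional law of $Z$ given $(\Theta,\tau',U)$ depends only on $\mathcal K=\{n:\tau_n'=\infty\}$. Each index belongs to $\mathcal K$ independently, with probability $\kappa\ge q\varepsilon$. A packet $n\in\mathcal K$ contributes to the cell $c=(k,a)$ with probability $\pi_{nc}=\varepsilon p_{k-n}/\kappa$. Hence $Z$ has conditional generating function
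$$F(t)=\prod_{n\in\mathcal K}\Big(1+\sum_c\pi_{nc}(t_c-1)\Big).$$

Let the $G_c$ be independent standard complex Gaussian variables. Their monomials are orthogonal, and $\mathbf E|G_c|^{2m}=m!$. Therefore
$$
\begin{aligned}
\sum_z\frac{\mathbb P(z|\mathcal K)^2}{\tilde{\mathbb P}(z)}
&=e^{Nq\mu_0}\,\mathbf E_G\big|F(G/\sqrt{\mu_0})\big|^2\\
&=\mathbf E_G\Big[e^{-2\sqrt{\mu_0}\sum_c\operatorname{Re}G_c}\prod_{n\in\mathcal K}|1+\psi_n|^2\Big],
\end{aligned}\tag{5}
$$
where $\psi_n=\mu_0^{-1/2}\sum_c\pi_{nc}G_c$. The second equality is the change of variables $G_c\mapsto G_c+\sqrt{\mu_0}$.

Averaging over $\mathcal K$ replaces the product in (5) by
$$\prod_n\big(1-\kappa+\kappa|1+\psi_n|^2\big)\le\exp\Big(2\kappa\sum_n\operatorname{Re}\psi_n+\kappa\|\psi\|^2\Big).$$
Since $\kappa\sum_n\pi_{nc}=\mu_0$ for every $c$, the linear terms cancel. Jensen's inequality now gives
$$D(\mathbb P\|\tilde{\mathbb P})\le\log\mathbf E_Ge^{\kappa\|\psi\|^2}=\sum_{m\ge1}\frac{\operatorname{tr}\Lambda^m}{m},$$
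where
$$\Lambda_{nn'}=\frac{q\varepsilon}{\kappa\bar p}\sum_{k=0}^{N-1}p_{k-n}p_{k-n'}.$$
This entry lies between zero and the $(n-n')$th Fourier coefficient of $g$. Thus $\operatorname{tr}\Lambda^m\le N'\langle g^m\rangle$.

We claim that $\langle g^m\rangle\le c\langle g\rangle/\sqrt m$ with an absolute constant $c$. If $\bar p\le1/2$, this follows from $g\le1/2$.

If $\bar p>1/2$, we use Kesten's inequality [18]. It states that if i.i.d. integer variables have largest atom $\chi<1$, then every atom of the sum of $m$ of them is at most $c_0\chi/\sqrt{m(1-\chi)}$, with $c_0$ absolute. Apply it to the difference of two independent delays conditioned to be finite. This difference has characteristic function $g/\bar p$, and its largest atom, at zero, is $\chi=\langle g\rangle/\bar p\le1/2$. The sum of $m$ copies has mass $\langle(g/\bar p)^m\rangle$ at zero, which proves the claim.

Summing over $m$ gives, with $K_0$ absolute,
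$$D(\mathbb P\|\tilde{\mathbb P})\le K_0N'\langle g\rangle.\tag{6}$$

**Step 2: one output under $\tilde{\mathbb P}$.** Let $\mathcal F_k$ be generated by $\Theta$, by $Z_0,\dots,Z_{k-1}$, and by the triples $(n,\tau_n',U_n)$ with $n+\tau_n'<k$. It determines $Y_0,\dots,Y_{k-1}$ and all $s_n$ with $n\le k$. Let $\mathsf P_k$ and $\tilde{\mathsf P}_k$ be the laws of $Y_k$ given $\mathcal F_k$ under $\mathbb P$ and $\tilde{\mathbb P}$. Put
$$r_i=\frac{(1-q\varepsilon)p_i}{\Pr\{\tau'_n\ge i\}}\le\frac{p_i}{\varepsilon}.$$

Under $\tilde{\mathsf P}_k$, the output is a sum of independent sources. One is the Poisson vector $Z_k$. The others are the packets with $\tau_n'\ge k-n$, each of which arrives with probability $r_{k-n}$. The total mean is $\ell_k+\zeta_k$, where
$$\zeta_k=\sum_ir_iV'_{s_{k-i}}\big(\mathbf 1\{\tau'_{k-i}\ge i\}-\Pr\{\tau'_{k-i}\ge i\}\big).\tag{7}$$

Match a source of mean vector $m$ with an independent Poisson vector of mean
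$$m'(a)=\frac{m(a)\,\ell_k(a)}{\ell_k(a)+\zeta_k(a)}.$$
These Poisson vectors sum to a vector with law $\mathsf L_k$. In the following sums, omit letters with $m(a)=0$.

For a packet with arrival probability $r$, the divergence $D_2$ from its match is
$$\sum_am'+\log\Big[(1-r)^2+\sum_a\frac{m^2}{m'}\Big]\le r^2+\sum_a\frac{(m-m')^2}{m'}.$$
For the Poisson source it equals $\sum_a(m-m')^2/m'$. Adding over the sources yields
$$D_2(\tilde{\mathsf P}_k\|\mathsf L_k)\le\sum_ir_i^2+\sum_a\frac{\zeta_k(a)^2}{\ell_k(a)}.$$

Under the true law $\mathbb P$, the variable $\tau_n'$ is independent of the symbols sent up to time $n$ and of the earlier delays. The terms of (7) are therefore orthogonal, and $\mathbf E\|\zeta_k\|^2\le\sum_ir_i^2$. Since $\ell_k(a)\ge\varepsilon\bar p$ and $\sum_ip_i^2=\bar p\langle g\rangle$,
$$\mathbf E\,D_2(\tilde{\mathsf P}_k\|\mathsf L_k)\le2\varepsilon^{-3}\langle g\rangle.\tag{8}$$

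**Step 3: combining the estimates.** Inequality (1) with $f=\log(\tilde{\mathsf P}_k/\mathsf L_k)$ gives
$$D(\mathsf P_k\|\mathsf L_k)\le2D(\mathsf P_k\|\tilde{\mathsf P}_k)+D_2(\tilde{\mathsf P}_k\|\mathsf L_k).$$
By convexity of relative entropy, $\Delta_N\le\sum_k\mathbf E D(\mathsf P_k\|\mathsf L_k)$. Since $Y_k$ is $\mathcal F_{k+1}$-measurable, the chain rule gives
$$\sum_k\mathbf E D(\mathsf P_k\|\tilde{\mathsf P}_k)\le D(\mathbb P\|\tilde{\mathbb P}).$$
By (6) and (8), the lemma holds with $K_1=2K_0+2\varepsilon^{-3}$. ∎

**Lemma 3.** Suppose that Assumptions 2 and 3 hold, and let $\delta\in(0,1)$. There is $\gamma$, depending only on $V$ and $\delta$, such that every encoder and controller satisfy
$$\limsup_{N\to\infty}\frac1NI(\Theta;Y)\le(1+\delta)\,d\,\Gamma(\gamma).$$

*Proof.* Each $Y_k(a)$ has mean at most one, and hence entropy at most $\log4$. If $\langle g\rangle>1/4$, Lemma 1 gives $\Gamma(\gamma)\ge\frac18\log(1+\gamma)$. The claim then holds once $\log(1+\gamma)\ge8q\log4$. Assume from now on that $\langle g\rangle\le1/4$.

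The rows of $V$ span an affine space of dimension $d$. Fix one row $V_*$, and write $V_s=V_*+O\phi(s)$, where $O$ has $d$ orthonormal columns and $\|\phi(s)\|^2\le2$. Put $X=(\phi(s_n))_{-\bar\tau\le n<N}$. Let $\mathsf H$ be circular convolution with $p$ on $(\mathbb R^d)^{N'}$. Then
$$\ell_k=\bar pV_*+O(\mathsf HX)_k,\qquad0\le k<N.$$

For a deterministic $\xi\in(\mathbb R^d)^{N'}$, let $\mu_k^\xi$ be $\bar pV_*+O(\mathsf H\xi)_k$ with each entry clipped to $[\varepsilon\bar p,\bar p]$. Let $\mathsf Q_\xi$ be the product Poisson law with these means. The entries of $\ell_k$ lie in the same interval, so
$$\sum_k\|\ell_k-\mu_k^\xi\|^2\le\|\mathsf H(X-\xi)\|^2.$$

Set $t=3/\delta$ and $K_2=(1+t)\varepsilon^{-t}/2$. For scalars $\ell,\mu\in[\varepsilon\bar p,\bar p]$, Taylor's theorem gives
$$\log\sum_y\frac{\mathrm{Poi}_\ell(y)^{1+t}}{\mathrm{Poi}_\mu(y)^t}=\ell^{1+t}\mu^{-t}-(1+t)\ell+t\mu\le tK_2\frac{(\ell-\mu)^2}{\bar p}.$$

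Put $J(\xi)=K_2\|\mathsf H(X-\xi)\|^2/\bar p$. For a fixed probability measure $\rho$ on $\xi$, define
$$\mathsf Q=\int\mathsf Q_\xi\,d\rho,\qquad\Xi=\log\int(\mathsf L/\mathsf Q_\xi)^te^{-tJ(\xi)}\,d\rho.$$
Each $\ell_k$ is determined before $Y_k$, so successive conditioning gives $\mathbf E_{\mathsf L}e^\Xi\le1$. By (1), $\mathbf E\,\Xi\le\Delta_N$ under the true law.

Hölder's inequality gives
$$\int e^{-J}d\rho\le\int e^{-tJ/(1+t)}d\rho\le(\mathsf Q/\mathsf L)^{t/(1+t)}e^{\Xi/(1+t)}.$$
Since $\mathsf Q$ does not depend on $\Theta$, it follows that
$$I(\Theta;Y)\le\Delta_N+\mathbf E\log\frac{\mathsf L}{\mathsf Q}\le\Big(1+\frac1t\Big)\Big[\Delta_N-\mathbf E\log\int e^{-J}d\rho\Big].\tag{9}$$

The matrix $\mathsf H^{\mathsf T}\mathsf H/\bar p$ has eigenvalues $g_j=g(2\pi j/N')$, each repeated $d$ times. Fix $\nu>0$. In an orthonormal eigenbasis, let $\rho$ have independent centered Gaussian coordinates. Their variances are $(\nu g_j-1)/(2K_2g_j)$ if $\nu g_j>1$, and zero otherwise.

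A coordinate in which $X$ has the value $b$ contributes $\frac12\log^+(\nu g_j)+K_2b^2\min(g_j,1/\nu)$ to $-\log\int e^{-J}d\rho$. Since $\|X\|^2\le2N'$,
$$-\log\int e^{-J}d\rho\le\frac d2\sum_j\log^+(\nu g_j)+\frac{2K_2N'}\nu.$$

Substitute this bound and Lemma 2 into (9), let $N\to\infty$, and optimize over $\nu$. The result is
$$\limsup_N\frac1NI(\Theta;Y)\le(1+\delta/3)\big[K_1\langle g\rangle+d\,\Gamma(4K_2)\big].$$
Finally, enlarge $\gamma$ so that $\gamma\ge4K_2$ and $\log(1+\gamma)\ge6K_1/\delta$. Lemma 1 gives $K_1\langle g\rangle\le\delta\,\Gamma(\gamma)/3$, and $(1+\delta/3)^2\le1+\delta$. ∎

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $\delta\in(0,1)$. There is $\gamma_2$, depending only on $V$ and $\delta$, such that every mean-square stabilizable plant satisfies
$$h(A)\le(1+\delta)\,d\,\mathcal C(\gamma_2).$$

*Proof.* We use the standard entropy argument; compare [4, 5]. Assume $h(A)>0$. Let $x^u$ be the spectral component of the state for the eigenvalues outside the unit circle, with dynamics matrix $A_u$. Then $x^u(N)-A_u^Nx^u(0)$ is a function of $(Y,w,v,\omega)$.

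Writing $\mathsf h$ for differential entropy, we obtain
$$\mathsf h(x^u(N))\ge\mathsf h(x^u(N)\mid Y,w,v,\omega)\ge Nh(A)+\mathsf h(x^u(0))-I(\Theta;Y).$$
Mean-square stability bounds the left side above, and $\mathsf h(x^u(0))$ is finite. Divide by $N$ and apply Lemmas 3 and 1 with $\gamma_2=e\gamma$. ∎

## 4 Frequency Response of Variation vs. Topological Entropy

We now prove the matching sufficient condition. Assumption 3 is not used in Lemmas 4 and 5.

An *$(R,K)$-code of length $T$* has at least $e^{RT}$ messages. Its encoder, which may randomize, sends $T$ consecutive packets without feedback. Its decoder uses the outputs in the same $T$ slots. For every message, the error probability given the history before the block is at most $e^{-KRT}$.

**Lemma 4.** Let $\delta\in(0,1)$ and $K\ge1$. There is $\gamma>0$, depending only on $V,\delta,K$, with the following property. Under Assumption 2, $(R,K)$-codes with $R=(1-\delta)d\,\Gamma(\gamma)$ exist for all sufficiently large lengths $T$.

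*Proof.* Label $d+1$ linearly independent rows of $V$ as $V_0,\dots,V_d$. Let $M$ have columns $(V_i-V_0)/d$, and let $c_V>0$ be its smallest singular value. Set
$$\gamma=\frac{\delta c_V^2}{16\pi e^2(K+1)}.$$

**Signaling.** Put $N=T-\bar\tau$, and number the slots $-\bar\tau,\dots,N-1$. A codeword is an array $\xi\in[0,1]^{N\times d}$, extended periodically in time. In slot $n$, independently of the other slots, send symbol $i\ge1$ with probability $\xi_{n,i}/d$, and otherwise send symbol $0$.

The outputs $Y=(Y_0,\dots,Y_{N-1})$ contain only packets of this block. Their means are
$$m_k^\xi=\bar pV_0+M(\mathsf H\xi)_k\in[0,\bar p]^q,$$
where $\mathsf H$ is now circular convolution of length $N$. The decoder chooses the codeword whose mean is nearest to $Y$.

Suppose that $\xi$ is sent, and let $\xi'$ be another codeword. Put $\Delta=m^{\xi'}-m^\xi$ and $\varphi=\Delta/(4\bar p)$. The packets are independent, and the entries of $\varphi$ have modulus at most $1/4$. Hence
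$$\log\mathbf Ee^{\varphi\cdot(Y-m^\xi)}\le\sum_{k,a}m_k^\xi(a)\big(e^{\varphi_k(a)}-1-\varphi_k(a)\big)\le\frac{\|\Delta\|^2}{16\bar p}.$$
Choosing $\xi'$ requires $\varphi\cdot(Y-m^\xi)\ge\|\Delta\|^2/(8\bar p)$. With $\mathsf G=\mathsf H/\sqrt{\bar p}$, this event has probability at most
$$\exp\big(-c_V^2\|\mathsf G(\xi-\xi')\|^2/16\big).\tag{10}$$

**Packing.** Take $E$ and $\beta$ from Lemma 1, and put $L=2\Gamma(\gamma)/\beta\ge1$. Let $\Pi$ project $\mathbb R^N$ orthogonally onto the real subspace of the discrete frequencies in $E$. Its rank $n_E$ satisfies $n_E/N\to\beta$. Since $\Pi$ is circulant, each of its columns has squared norm $n_E/N$.

The volume of $\Pi[0,1]^N$ is the sum of the absolute determinants of all sets of $n_E$ columns, computed in the range of $\Pi$. By the Cauchy–Binet formula, the squares of these determinants sum to one. By Hadamard's inequality, each has modulus at most $(n_E/N)^{n_E/2}$. The volume is therefore at least $(N/n_E)^{n_E/2}$.

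The matrices $\mathsf G$ and $\Pi$ commute. Thus the body $(\Pi\mathsf G[0,1]^N)^d$ has dimension $dn_E$ and volume at least $\prod_j(g_jN/n_E)^{d/2}$. Here the $g_j$ are the values of $g$ at the discrete frequencies in $E$.

Put $t=8(K+1)L/c_V^2$, and choose a maximal $\sqrt{tdn_E}$-separated subset of this body. Balls of that radius about its points cover the body, and each has volume at most $(2\pi et)^{dn_E/2}$. The size $M_N$ of the subset therefore satisfies
$$\liminf_N\frac{\log M_N}N\ge\frac{d\beta}2\big[L-\log(2\pi e^2\gamma t)\big]=\frac{d\beta}2\big[L-\log(\delta L)\big]>R.$$

Keep $\lceil e^{RT}\rceil$ of these points, and choose a preimage of each as a codeword. The pairwise bound (10) has limiting exponent per slot at least
$$c_V^2td\beta/16=(K+1)d\,\Gamma(\gamma)>(K+1)R.$$
A union bound completes the proof. ∎

**Lemma 5.** Let $\delta\in(0,1)$ and $R>0$. Suppose that $(R,5/\delta)$-codes of arbitrarily large length exist. Then every plant satisfying Assumption 1 with $h(A)<(1-\delta)R$ is mean-square stabilizable without feedback.

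*Proof.* Let $A_1$ be the part of $A$ with eigenvalues of modulus at least one, in real Jordan form. If it is empty, use $u=0$. Otherwise it suffices to bound the corresponding state component and the input in mean square.

**Quantization.** Let $n_x=\dim x$, and take a large code length $T>2n_x$. The controller acts only in the first $n_x$ slots of each block. By stabilizability, it can add any chosen vector $f_j$ to the $A_1$-component at time $(j+1)T$, using inputs linear in $f_j$.

By detectability, the last $n_x$ measurements of a block determine that component at the end of the block up to a bounded error. The encoder thus has estimates $\tilde z_j$ of the component at the times $jT$, with
$$\tilde z_0=0,\qquad\tilde z_{j+1}=F\tilde z_j+f_j+\tilde w_j,\qquad F=A_1^T.$$
Here $A_1^T$ is the $T$th power, and $\tilde w_j$ is bounded. Choose the unit of length so that $\|\tilde w_j\|_\infty\le1/2$.

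Round $\tilde z_j$ to a nearest integer vector $z_j$. Let $m_i=\lceil\|F_i\|_1\rceil+3$, where $F_i$ is the $i$th row of $F$. Then
$$z_{j+1}=Fz_j+f_j+e_j,\qquad e_j\in\prod_i[-m_i/2,m_i/2).\tag{11}$$
Let $b_j$ record the residues of the coordinates of $z_j$ modulo the $m_i$. Given the controls, every string $b_1,\dots,b_j$ determines a unique integer path satisfying (11).

The number of values of $b_j$ is $m=\prod_im_i=e^{T(h(A)+o(1))}$. Identify these values with $0,\dots,m-1$.

**Tree code.** Choose a prime $Q\in[e^{RT}/2,e^{RT}]$. For large $T$ we have $Q^{1-\delta}>8m$. Following [16], form the labels
$$c_j=\sum_{i=1}^j\alpha_{j-i}b_i\pmod Q,$$
with independent uniform coefficients $\alpha_i$.

There are at most $(2m)^l$ difference strings of length $l$ with a nonzero first entry. Each produces a uniformly distributed string of label differences. That string has fewer than $\delta l$ nonzero entries with probability at most $2^lQ^{-(1-\delta)l}$.

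Since $\sum_{l\ge1}(4m/Q^{1-\delta})^l<1$, we can fix coefficients for which this never happens. Thus, if two strings of length $j$ first differ at index $j-l+1$, their labels differ in at least $\delta l$ places.

**Control.** In block $j\ge1$, send $c_j$ with the block code. At the end of that block, the controller selects a string whose labels are nearest in Hamming distance to all the decoded labels. It computes the endpoint $\hat z_j$ of the corresponding path and sets
$$f_{j+1}=-F(F\hat z_j+f_j),\qquad f_0=f_1=0.$$
By (11),
$$z_{j+2}=F^2(z_j-\hat z_j)+Fe_j+e_{j+1}.\tag{12}$$

Suppose that the selected string first errs at index $j-l+1$. Then (11) gives
$$\|z_j-\hat z_j\|_\infty\le m^{l+1}\le e^{RT(l+1)}.$$
Moreover, at least $\delta l/2$ of the last $l$ blocks were decoded wrongly. This has probability at most $2^le^{-5RTl/2}$. Hence, for large $T$,
$$\sup_j\mathbf E\|z_j-\hat z_j\|_\infty^2\le e^{2RT}\sum_{l\ge1}\big(2e^{-RT/2}\big)^l<\infty.$$
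By (12) and (11), both $z_j$ and $f_j$ are bounded in mean square. So are $u$ and $x$. ∎

The main result follows.

**Theorem 2.** Let $V$ be a stochastic matrix with positive entries and rank $d+1\ge2$, and let $\delta\in(0,1)$. There are powers $\gamma_1,\gamma_2>0$, depending only on $V$ and $\delta$, such that the following holds for every plant and every delay distribution satisfying Assumptions 1 and 2.

1. If $h(A)<(1-\delta)\,d\,\mathcal C(\gamma_1)$, the plant is mean-square stabilizable without feedback.
2. If $h(A)>(1+\delta)\,d\,\mathcal C(\gamma_2)$, the plant is not mean-square stabilizable, even with perfect feedback of the channel output.

Part 1 remains true if $V$ has zero entries.

*Proof.* Apply Lemma 4 with $\delta/2$ and $K=10/\delta$, and call the resulting power $\gamma_1$. Lemma 5 with $\delta/2$ stabilizes every plant with $h(A)<(1-\delta/2)^2d\,\Gamma(\gamma_1)$. Since $\Gamma\ge\mathcal C$, part 1 follows. Part 2 is Theorem 1. ∎

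**Remark 1.** In the LTI criteria of [1, 2], the pole locations, the zeros and the relative degree all matter. In Theorem 2 the plant enters only through $h(A)$, and the delays enter only through $|W|$. Lemma 3 also holds when $\Theta$ is a message. With Fano's inequality and Lemma 4, it follows that the Shannon capacity of the channel, with or without feedback, lies between the same two bounds.

Two consequences are worth stating separately.

**Corollary 1.** Under Assumptions 1–3, there are $c_1,c_2>0$, depending only on $V$, such that $h(A)<c_1\mathcal C(1)$ is sufficient and $h(A)\le c_2\mathcal C(1)$ is necessary for mean-square stabilizability.

*Proof.* The function $\mathcal C$ is increasing and concave, and $\mathcal C(0)=0$. Thus
$$\min(1,\gamma)\,\mathcal C(1)\le\mathcal C(\gamma)\le\max(1,\gamma)\,\mathcal C(1).$$
Apply Theorem 2 with $\delta=1/2$. ∎

**Corollary 2.** Suppose that Assumptions 1–3 hold, with $V$ and $\bar p$ fixed. Let the delay of a delivered packet be the sum of $m$ i.i.d. hop delays. Assume that the hop distribution is fixed, has finite support, and that the differences of its support points have greatest common divisor one. Let $\sigma^2$ be the variance of the sum, and put
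$$h_m=\frac{d\,(\log\sigma)^{3/2}}{3\pi\sigma}.$$
For every $\delta\in(0,1)$ and all large $m$, every plant with $h(A)<(1-\delta)h_m$ is mean-square stabilizable without feedback. No plant with $h(A)>(1+\delta)h_m$ is mean-square stabilizable, even with feedback.

*Proof.* Let $H_1$ be the mean channel of one hop and $\sigma_1^2$ its delay variance. Then $g=\bar p|H_1|^{2m}$ and $\sigma^2=m\sigma_1^2$. We have $-\log|H_1|^2\sim\sigma_1^2\theta^2$ near zero, and $-\log|H_1|^2\ge c\theta^2$ on $[-\pi,\pi]$ for some $c>0$.

If $\log\nu\sim\log\sigma$, the set $\{\nu g>1\}$ therefore shrinks to zero, and
$$\tfrac12\langle\log^+(\nu g)\rangle\sim\frac1{4\pi}\int_{\mathbb R}\max(\log\sigma-\sigma^2\theta^2,0)\,d\theta=\frac{h_m}d.$$

Fix $\gamma$. Taking $\nu=\sigma$ in (4) gives $\Gamma(\gamma)\le(1+o(1))h_m/d$. For $\nu\ge\sigma/\log^2\sigma$, the first term in (4) is at least $(1-o(1))h_m/d$, by monotonicity. For smaller $\nu$, the second term exceeds $h_m/d$ when $m$ is large.

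Thus $\Gamma(\gamma)\sim h_m/d$ for every fixed $\gamma$. By Lemma 1 the same is true of $\mathcal C(\gamma)$. Apply Theorem 2 with $\delta/2$. ∎

## 5 Examples

### 5.1 Short routes

Let the delay be the sum of a fixed number $m$ of independent delays, each uniform on $\{0,\dots,n-1\}$, with no dropout. Then
$$g=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^{2m}.$$
We have $g\le(\pi/(n|\theta|))^{2m}$ everywhere. Also $g\ge(n|\theta|)^{-2m}$ wherever $|\sin(n\theta/2)|\ge1/2$.

At $\nu=n^{2m/(2m+1)}$, these bounds show that the first term in (4) has order $\nu^{1/(2m)}/n=1/\nu$. The first term increases with $\nu$ and the second decreases, so $\Gamma(1)$ has the same order. By Corollary 1, for fixed positive $V$, the largest tolerable entropy has order
$$n^{-2m/(2m+1)}\qquad(n\to\infty).$$
The standard deviation of the delay has order $n$ for every $m$. Hence the delay variance does not determine even the order of the limit.

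### 5.2 The role of payload noise

Let $V$ be the $3\times3$ identity matrix. With probability $1-\eta$, let the delay be uniform on $\{0,\dots,n-1\}$. With probability $\eta$, let it equal $2n$.

As $n\to\infty$, we have $g(\theta)\to\eta^2$ for $\theta\ne0$. Taking $\nu=\eta^{-2}$ in (4) gives
$$\limsup_{n\to\infty}\mathcal C(\gamma)\le\gamma\eta^2/2.$$

Now divide time into frames of $3n$ slots. Send data using symbols 1 and 2 in the first $n$ slots of each frame, and send symbol 0 in the others. In the last $n$ slots, every received 1 or 2 has delay exactly $2n$. Each frame therefore provides $n$ uses of a binary erasure channel with delivery probability $\eta$.

For that erasure channel $g\equiv\eta$, so $\Gamma(\gamma)=\gamma\eta/2$ whenever $\gamma\eta\le1$. Apply Lemma 4 to it with $\delta=1/2$ and $K=10$, using lengths divisible by $n$. This gives $(R,10)$-codes for the original channel, with $R$ an absolute multiple of $\eta$. By Lemma 5, every plant with $h(A)<c\eta$ is mean-square stabilizable, where $c>0$ is absolute.

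For any fixed $\gamma$, this entropy exceeds any fixed multiple of $\mathcal C(\gamma)$ once $\eta$ is small and $n$ is large. Assumption 3 therefore cannot be removed from the necessary condition.

## 6 Conclusion

For finite noisy packets without time stamps, the frequency response of variation limits all causal encoders and controllers. The largest stabilizable entropy lies between two water-filling capacities, up to factors $1\pm\delta$, and the two powers do not depend on the delay distribution. For long multi-hop routes this gives the exact asymptotic threshold, which channel feedback does not improve.

The powers $\gamma_1$ and $\gamma_2$ have not been optimized, and the theorem does not give the exact threshold for a single fixed distribution. Unbounded disturbances, efficient decoding, and the limit for noiseless payloads are not settled here.
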